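# Statewise Correlated Proxies: When Action Regularization Prevents Reward Hacking, and Which Penalty to Use

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback guards against reward hacking by penalizing per-token divergence from a reference policy. The theory of correlated proxies instead recommends the $\chi^2$ divergence between occupancy measures, which permits little optimization when the state is a whole transcript. We study proxies that have correlation at least $r$ with the true return under the reference policy *from every starting state*. Such proxies can still be hacked.

We give a backward recursion that lower-bounds a policy's worst-case true improvement in any finite episodic MDP with nondegenerate proxy variances. It is exact for full-support policies in tree MDPs, where the state records the history. It yields an action-level penalty whose guarantee has no horizon factor.

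Let $\tau=\sqrt{1-r^2}/r$. Suppose that $\tau$ is small, per-step probability ratios are bounded, and the proxy's variance changes by a bounded factor across states. We then solve the minimax problem in every tree MDP, up to a constant factor in $\tau$ and errors of order $\tau$. The solution is KL regularization with a coefficient that grows with the gain the policy still expects. In some environments it guarantees $\Omega(\tau^{-1/2})$ standard deviations of improvement, while policies certified by initial-state correlation guarantee $O(\log(1/\tau))$ and every constant KL coefficient guarantees $O(1)$.

## 1 Introduction

A policy trained on an imperfect reward can end up worse, by the designer's real standards, than the policy it started from. Laidlaw, Singhal and Dragan (2025) made this precise. They call a proxy reasonable if it correlates with the true reward under a reference policy, and hacked if optimizing it brings the true return below that of the reference. They prove that a $\chi^2$ penalty on occupancy measures prevents hacking. They also give an MDP in which a penalty on action distributions fails. Liu, Sun and Zheng (2026) later computed the exact worst case under the same assumption.

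This leaves two questions that Laidlaw et al. raise. Why does the per-token KL penalty work as well as it does? And how should multi-turn language agents be regularized? For such agents the reward may depend on the entire transcript, so the occupancy divergence can be exponential in the KL divergence. In the regular environments defined below, correlation from the initial state certifies only $O(\log(1/\tau))$ nats of optimization, where $\tau=\sqrt{1-r^2}/r$. Going further requires more information about the proxy.

We ask that the correlation hold wherever the reference policy is started. For a chat model, a conversation in progress is simply another prompt. The condition involves only second moments of reference rollouts, and it lets the exchange rate between proxy and true reward vary from state to state.

That varying rate determines the answer. Each nat of deviation allows a little additive error. It also allows the exchange rate to fall by a fraction of order $\tau$, which devalues all the proxy reward collected afterward. Deviation should therefore cost more when more gain lies ahead.

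Our contributions are the following.

1. We give a local certificate for worst-case true improvement. It is valid in general MDPs and exact for full-support policies in tree MDPs (Theorem 5.2). It justifies an explicit action-level penalty for every $r\in(0,1)$ (Theorem 5.3).
2. Under bounded probability and variance ratios, and for small $\tau$, we prove that KL regularization with a value-dependent coefficient is minimax optimal in every tree MDP, up to a constant factor in $\tau$ and $O(\tau)$ errors (Theorem 5.4).
3. We exhibit environments where this safely uses $\Omega(1/\tau)$ nats, and environments where no constant KL coefficient comes close to it (Section 6).

## 2 Related Work

**Correlated proxies.** The closest works are Laidlaw et al. (2025) and Liu et al. (2026). Both impose one correlation constraint and estimate occupancy ratios with a discriminator. On trees, the formula of Liu et al. is the special case of our certificate that uses only the initial state. Huang et al. (2024; 2025) show that $\chi^2$ coverage likewise governs alignment when only a mean squared error under the reference policy is known.

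**Guarantees for KL regularization.** Gao et al. (2023) measured overoptimization as a function of KL divergence. Kwa et al. (2024) show that a KL penalty can fail under heavy-tailed errors and succeeds under light-tailed errors independent of the true reward. Mroueh (2024) obtains bounds from tail assumptions, and Aouad et al. (2026) derive scaling laws for proxies fitted to finitely many comparisons. We allow adversarial errors and seek the best penalty for each environment.

**Martingale inequalities.** A uniform bound on the conditional variance of an error is a bounded mean oscillation (BMO) condition. Lemma 5.1 is in the spirit of the duality between such martingales and Hardy spaces (Garsia, 1973; Herz, 1974). Our adversary uses the idea that the logarithm of a maximal function has bounded oscillation (Coifman and Rochberg, 1980). Statewise correlation is a different condition, since it is scale-free at each state and singles out no one error martingale.

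**Value-dependent penalties.** Maenhout (2004) scaled an entropy penalty by the value function as a modeling choice in robust portfolio selection. Here a scaling of that kind is derived from the correlation constraints.

## 3 Preliminaries

We consider a finite MDP with initial state $s_0$ in which every policy reaches a terminal state almost surely. A reward $R(s,a,s')$ is paid on each transition, and the *return* is the sum of the rewards. A random prompt is modeled by a first transition with one action. The reference policy is $\rho$, and we remove any action that $\rho$ never takes.

The MDP is *finite-horizon* if no state can be revisited. It is a *tree* if every state is reached by exactly one history. Trees may have stochastic transitions, so they model agents interacting with users and tools.

The discounted setting of Laidlaw et al. is a special case of the general model. At each step, with probability $1-\gamma$, pay $R(s,a)$ and terminate; otherwise pay nothing. The return is then the reward of one draw from the occupancy measure.

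**Values and variances.** Let $V_R(s)$ and $\sigma_R(s)$ be the mean and standard deviation of the return when $\rho$ is run from $s$. Let $G_R^\pi(s)$, the *gain* of $\pi$, be its expected return from $s$ minus $V_R(s)$. Put $\Delta_R=R(s,a,s')+V_R(s')-V_R(s)$.

In one-step formulas, an unprimed function is evaluated at $s$ and a primed one at $s'$. We have

$$\mathbb E_\rho\Delta_R=0,\qquad \sigma_R^2=\mathbb E_\rho\big[\Delta_R^2+(\sigma_R')^2\big],\qquad G^\pi_R(s_0)=\mathbb E_\pi\sum_t\Delta_{R,t}.\tag{1}$$

The last two identities are the law of total variance and the performance difference identity (Kakade and Langford, 2002).

For the proxy $\tilde R$ we write simply $\sigma$ and $\Delta$, and $\tilde G(\pi)=G^\pi_{\tilde R}(s_0)$. **Throughout, $\sigma(s)>0$ at every nonterminal state.**

**Action divergences.** At a state $s$, let

$$w=\frac{\pi(a\mid s)}{\rho(a\mid s)},\qquad \chi^2=\mathbb E_\rho(w-1)^2,\qquad \mathrm{KL}=\mathbb E_\pi\log w.$$

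The total divergence $K(\pi)=\mathbb E_\pi\sum_t\mathrm{KL}(s_t)$ equals the KL divergence between trajectory distributions.

**Regularity conditions.** Two conditions will be used only where stated.

- A policy is *$M$-clipped* if $w\le M$ everywhere. Every policy is $M$-clipped if $\rho(a\mid s)\ge1/M$ for all available actions.
- The proxy is *$\kappa$-regular* if it has been scaled so that $1/\kappa\le\sigma(s)\le1$ at all nonterminal states.

## 4 Defining Statewise Correlation

Fix $r\in(0,1)$ and let $\tau=\sqrt{1-r^2}/r$. Split the variability of the true return into a part along the proxy and a remainder:

$$x_R(s)=\frac{\mathrm{Cov}_s(R,\tilde R)}{\sigma(s)},\qquad y_R(s)=\sqrt{\sigma_R(s)^2-x_R(s)^2}.$$

Here $\mathrm{Cov}_s$ is the covariance of the two returns when $\rho$ is run from $s$.

**Definition 4.1 (Statewise correlated proxy).** The proxy is *$r$-correlated with $R$ at $s$* if $\mathrm{Cov}_s(R,\tilde R)\ge r\,\sigma_R(s)\sigma(s)$, or equivalently $y_R(s)\le\tau x_R(s)$. It is *statewise $r$-correlated* if this holds at every nonterminal state.

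**Definition 4.2 (Guaranteed gain).** Let $\Gamma(\pi)$ be the infimum of $G_R^\pi(s_0)$ over all statewise $r$-correlated $R$ normalized by $x_R(s_0)=\sigma(s_0)$. Let $\Gamma_0(\pi)$ be the same infimum when correlation is required only at $s_0$.

The normalization expresses true reward in proxy units. Clearly $\Gamma_0\le\Gamma\le\tilde G$. A policy avoids reward hacking for every statewise $r$-correlated true reward exactly when $\Gamma(\pi)\ge0$. In that case each such reward satisfies

$$G_R^\pi(s_0)\ge r\,\sigma_R(s_0)\,\Gamma(\pi)/\sigma(s_0).$$

**Comparison to correlation from the initial state.** On trees, the original definition leaves little room for any algorithm.

**Proposition 4.3.** *Consider a tree MDP with a $\kappa$-regular proxy, and let $\tau\le1$. Every $M$-clipped policy with $\Gamma_0(\pi)\ge0$ satisfies*

$$K(\pi)\le4\log(12\kappa M/\tau)\qquad\text{and}\qquad\tilde G(\pi)\le1+2MK(\pi).$$

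Definition 4.1 excludes the counterexample to action regularization in Theorem A.5 of Laidlaw et al. In that MDP, the correlation is $-1$ from the only state where the choice of action matters. Our definition does not exclude reward hacking, as Proposition 6.2 will show.

## 5 Mitigating Reward Hacking with Action Distribution Regularization

All proofs are in Appendix A. We start with an inequality that explains why divergences can add up over time without multiplying.

**Lemma 5.1.** *For every reward $e$, policy $\pi$ and nonterminal state,*

$$|\mathbb E_\pi\Delta_e|+\mathbb E_\pi\sigma_e'\le\sigma_e\sqrt{1+2\chi^2}.$$

*Consequently, $|G_e^\pi(s_0)|\le\sigma_e(s_0)+\mathbb E_\pi\sum_t\sigma_e(s_t)\chi^2(s_t)$.*

If $e=R-\tilde R$ had small variance from every state, this would already justify an action penalty. Correlation only says that $R-k\tilde R$ has relatively small variance for some unknown $k$ that depends on the state. We handle this by tracking two numbers per state: a claimed gain $F$ and an exposure to error $N$.

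**A local certificate.** Let $F$ and $N\ge0$ be functions on states with $|F|\le\sigma N$. In particular, $F=0$ at terminal states. At each nonterminal state define

$$\hat F=\mathbb E_\pi[\Delta+F'],\qquad \hat N^2=\chi^2+\mathbb E_\rho\big[w^2(N')^2\big],$$

$$u=F/\sigma,\qquad b=\sqrt{N^2-u^2},\qquad\hat u=\hat F/\sigma,\qquad\hat b=\sqrt{\hat N^2-\hat u^2}.$$

The appendix checks that $\hat b$ is real. We call $(F,N)$ a *certificate* for $\pi$ if, at every nonterminal state,

$$\hat u-u\ge\tau\,(\hat b-b)_+.\tag{2}$$

Condition (2) lets us remove unexplained exposure at the price of $\tau$ units of claimed gain per unit removed.

**Theorem 5.2.** *If $(F,N)$ is a certificate for $\pi$, then every reward $R$, correlated or not, satisfies*

$$G_R^\pi(s_0)\ge(x_Ru-y_Rb)(s_0)+\mathbb E_\pi\sum_t\big[(\hat u-u)(x_R-y_R/\tau)\big](s_t).\tag{3}$$

*In particular, $\Gamma(\pi)\ge F(s_0)-\tau\sigma(s_0)b(s_0)$. If the MDP is a tree and $\pi$ has full support, some certificate attains equality in this last bound.*

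Inequality (3) shows that correlation is really needed only on average, over the states where the policy gives up claimed gain. If nothing is ever given up, and $N=0$ at terminal states, then $N(s_0)^2$ is the trajectory $\chi^2$ divergence. Holding $N$ constant instead produces an action penalty.

**Theorem 5.3.** *Let $B>0$ and $\beta=\sqrt{1+B^2}$. Suppose a policy $\pi$ and a function $U$ with $0\le U\le B\sigma$ satisfy*

$$U\le\mathbb E_\pi[\Delta+U']-\tau\beta\sigma\big(\sqrt{1+2\chi^2}-1\big)\tag{4}$$

*at every nonterminal state. Then $\Gamma(\pi)\ge U(s_0)-\sqrt2\,\tau\beta\sigma(s_0)$.*

This theorem needs no clipping, regularity or tree structure. For example, suppose no policy has proxy gain above $B\sigma(s)$ from any state $s$, and take $\lambda\ge\tau\beta\max_s\sigma(s)$. Let $\pi^\lambda$ be optimal from every state for the proxy with per-step penalty $\lambda\chi^2$. Its regularized gain lies in $[0,B\sigma]$ and satisfies (4), because $\sqrt{1+2\chi^2}-1\le\chi^2$. Therefore

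$$\Gamma(\pi^\lambda)\ \ge\ \max_\pi\Big\{\tilde G(\pi)-\lambda\,\mathbb E_\pi\sum_t\chi^2(s_t)\Big\}-\sqrt2\,\lambda.$$

The right side involves neither the true reward nor an occupancy ratio. When it is nonnegative, $\pi^\lambda$ cannot be reward hacking. Otherwise the designer can keep $\rho$.

**The minimax penalty.** The coefficient in (4) grows with $B$, the largest gain that may be claimed. Our main result shows that it should follow the gain claimed at the current state.

In a finite-horizon MDP, fix $M\ge1$ and $\eta>0$. Set $U_\eta=0$ at terminal states, and elsewhere let

$$U_\eta(s)=\max_{\pi(\cdot\mid s):\,w\le M}\Big\{\mathbb E_\pi[\Delta+U_\eta']-\eta\,\big(2+U_\eta(s)\big)\,\mathrm{KL}\Big\}.\tag{5}$$

With $Z=2+U_\eta$, this is equivalent to the explicit recursion

$$Z=\max_{\pi(\cdot\mid s):\,w\le M}\frac{\mathbb E_\pi[\Delta+Z']}{1+\eta\,\mathrm{KL}}.\tag{6}$$

Choosing $\pi=\rho$ shows inductively that $Z\ge2$. Let $\pi_\eta$ be the maximizing policy. Where clipping is inactive, it is the usual exponential tilt of $\rho$, at temperature $\eta Z(s)$.

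**Theorem 5.4.** *Consider a finite-horizon MDP with a $\kappa$-regular proxy.*

*(a) If $\tau\le1/(64\kappa M)$ and $\eta\ge96\kappa M^2\tau$, then*

$$\Gamma(\pi_\eta)\ge(1-4\kappa\tau)\,U_\eta(s_0)-48\kappa M\tau.$$

*(b) If the MDP is a tree, $\tau\le1/2$ and $\eta=\tau/(160\kappa M)$, then every $M$-clipped policy satisfies*

$$\Gamma(\pi)\le(1+3\tau)\,U_\eta(s_0)+2\tau.$$

Thus a single Bellman equation bounds the best guaranteed gain from both sides, in each regular tree separately. To compare the two parts, let $C=96\cdot160\,\kappa^2M^3$, assume $C\tau\le1/2$, and take $\eta=96\kappa M^2\tau$. At error level $\tau$, the policy $\pi_\eta$ guarantees as much as any $M$-clipped policy can guarantee at level $C\tau$, up to relative and additive errors $O_{\kappa,M}(\tau)$. None of the constants depends on the horizon or the number of states.

## 6 Examples

Both examples are trees with $\kappa=\sqrt2$ in which every policy is $2$-clipped.

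**Many small decisions.** In the *sum environment*, the agent chooses $H$ signs $a_t\in\{-1,1\}$, and $\rho$ chooses them uniformly. Each sign pays proxy reward $a_t/\sqrt{2H}$. In a last step, the environment pays $\pm1/\sqrt2$ by a fair coin. The true reward may depend on the whole transcript.

**Proposition 6.1.** *In the sum environment with $H\ge\tau^{-2}$, as $\tau\to0$,*

$$\sup_\pi\Gamma(\pi)=\Theta(\tau^{-1/2}).$$

*This order is attained by $\pi_\eta$ with $\eta=96\kappa M^2\tau$, which has $K(\pi_\eta)=\Omega(1/\tau)$. Every policy with $\Gamma_0(\pi)\ge0$ has $\Gamma(\pi)\le O\big(\sqrt{\log(1/\tau)}\big)$.*

**A delayed payoff.** Now add a second branch in which the agent can sacrifice reward early for a larger proxy payoff much later. The exchange rate can collapse before the payoff arrives. A constant coefficient must then either accept this bad trade or give up most of the gain in the first branch.

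**Proposition 6.2.** *For every sufficiently small $\tau$, there are a tree MDP and a statewise $r$-correlated true reward with the following properties.*

1. *For $0\le\lambda\le1/8$, the maximizer of $\tilde G(\pi)-\lambda K(\pi)$ has negative true gain.*
2. *For every $\lambda\ge0$, that maximizer has $\Gamma\le5$.*
3. *For $\eta=96\kappa M^2\tau$, we have $\Gamma(\pi_\eta)=\Omega(\tau^{-1/2})$.*

## 7 Conclusion

The appropriate regularizer depends on where the proxy is known to be correlated. Correlation from the initial state leads to the occupancy $\chi^2$ divergence. Correlation from every state justifies action-level penalties. In regular trees with clipped policies and high correlation, it singles out KL regularization with a coefficient proportional to $\tau$ times the sum of the proxy's scale and the remaining gain.

These results have limits. We have not tested whether learned reward models are statewise correlated, and we assume exact proxy values. The constants in Theorem 5.4 are large, so it identifies the form of the penalty without giving a practical coefficient. Finally, we claim optimality only on trees. When many histories merge into one state, occupancy regularization uses structure that our bounds ignore.

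# Appendix

## A Proofs

We use three elementary facts. First, for every real $k$,

$$\sigma_{R-k\tilde R}^2=y_R^2+(x_R-k\sigma)^2.\tag{7}$$

Second, for $c>0$,

$$\sigma_{R-c\tilde R}(s)\le\sqrt{1-r^2}\,c\,\sigma(s)\quad\Longrightarrow\quad y_R(s)\le\tau x_R(s)\ \text{ and }\ x_R(s)\ge(1-\tau)c\,\sigma(s).\tag{8}$$

Indeed, (7) places $(x_R,y_R)$ in the disc with center $(c\sigma,0)$ and radius $\sqrt{1-r^2}\,c\sigma$. That disc lies in the cone $|y|\le\tau x$.

Third, an $M$-clipped policy satisfies

$$1+\chi^2\le M,\qquad\mathrm{KL}\le\chi^2\le2M\,\mathrm{KL}.\tag{9}$$

The last inequality holds because $w\log w-w+1$ has second derivative at least $1/M$ on $(0,M]$.

### A.1 Proofs of Lemma 5.1 and Proposition 4.3

*Proof of Lemma 5.1.* By (1) and Cauchy–Schwarz, for either sign,

$$\pm\mathbb E_\pi\Delta_e+\mathbb E_\pi\sigma_e'=\mathbb E_\rho[\pm(w-1)\Delta_e+w\sigma_e']\le\sigma_e\sqrt{\mathbb E_\rho[(w-1)^2+w^2]}=\sigma_e\sqrt{1+2\chi^2}.$$

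Hence $|\mathbb E_\pi\Delta_e|\le\sigma_e-\mathbb E_\pi\sigma_e'+\sigma_e\chi^2$. Sum this along a trajectory of $\pi$. ∎

*Proof of Proposition 4.3.* Write $K=K(\pi)$ and $\tilde G=\tilde G(\pi)$. Lemma 5.1 and (9) give $|\tilde G|\le1+2MK$.

Let $W$ be the trajectory likelihood ratio and $D=\mathbb E_\rho(W-1)^2$. On a tree, every function of the final state is a return. Up to a constant, a return allowed in the definition of $\Gamma_0$ is the proxy return plus an uncorrelated term of standard deviation at most $\tau\sigma(s_0)$. Minimizing over this term gives the formula of Liu et al. (2026):

$$\Gamma_0(\pi)=\tilde G-\tau\sqrt{\sigma(s_0)^2D-\tilde G^2}.$$

So $\Gamma_0\ge0$ implies $D\le2\kappa^2\tau^{-2}\tilde G^2$. Jensen's inequality gives $e^K\le1+D$, and also $1+2MK\le8Me^{K/4}$. Therefore $e^K\le129\kappa^2M^2\tau^{-2}e^{K/2}$, which proves the claim. ∎

### A.2 Proof of Theorem 5.2

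**Validity.** Since $\hat F=\mathbb E_\rho[(w-1)\Delta+wF']$ and $|F'|\le\sigma'N'$, Cauchy–Schwarz and (1) give $|\hat F|\le\sigma\hat N$. Thus $\hat b$ is real.

Fix $R$ and write $x=x_R$, $y=y_R$. Let $L=xu-yb$ at nonterminal states and $L=0$ at terminal states. For a real $k$, put $e=R-k\tilde R$. By (7) and Cauchy–Schwarz in the plane,

$$L-kF=(x-k\sigma)u-yb\ge-N\sigma_e.$$

The outer inequality also holds at terminal states. Applying it at $s'$ and using (1),

$$\mathbb E_\pi[\Delta_R+L']\ge k\hat F+\mathbb E_\rho[(w-1)\Delta_e-wN'\sigma_e']\ge k\hat F-\hat N\sigma_e.$$

The left side does not depend on $k$. Substitute $z=k\sigma-x$ and take the supremum:

$$\mathbb E_\pi[\Delta_R+L']\ge x\hat u+\sup_z\Big\{z\hat u-\hat N\sqrt{y^2+z^2}\Big\}=x\hat u-y\hat b.$$

By (2),

$$\mathbb E_\pi[\Delta_R+L']-L\ge x(\hat u-u)-y(\hat b-b)\ge(\hat u-u)(x-y/\tau).$$

Episodes have finite expected length, so summing along a trajectory gives (3). For the rewards in Definition 4.2, every summand in (3) is nonnegative, $x(s_0)=\sigma(s_0)$, and $y(s_0)\le\tau\sigma(s_0)$. This gives the bound on $\Gamma$.

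**Exactness on trees.** Identify a reward with its return $X$, a function on the leaves, and use the $L^2$ inner product of $\rho$. Let $\tilde X$ be the proxy return. Define

$$\Pi_sX=\mathbf 1\{s\text{ is visited}\}\,\big(X-\mathbb E_\rho[X\mid s]\big).$$

This is an orthogonal projection. For nonterminal $s$, the set $\mathcal C_s=\{X:y_X(s)\le\tau x_X(s)\}$ is the preimage under $\Pi_s$ of a circular cone with axis $\Pi_s\tilde X$. Its dual cone is therefore

$$\mathcal C_s^*=\{f\in\operatorname{range}\Pi_s:\ x_f(s)\ge\tau y_f(s)\}.$$

The point $\tilde X$ is interior to every $\mathcal C_s$. For finitely many closed convex cones with a common interior point, the dual of the intersection is the sum of the duals (Rockafellar, 1970, Corollary 16.4.2).

Let $W$ be the trajectory likelihood ratio, and let $W_s=\mathbb E_\rho[W\mid s]$, which is positive by full support. The number $g=\Gamma(\pi)$ is finite, because normalized admissible returns have bounded variance. By homogeneity, every $X\in\bigcap_s\mathcal C_s$ satisfies

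$$\langle W-1,X\rangle\ge g\,\mathrm{Cov}(X,\tilde X)/\sigma(s_0)^2.$$

When the covariance is zero, $X$ is constant and both sides vanish. It follows that

$$W-1-g\,\Pi_{s_0}\tilde X/\sigma(s_0)^2=\sum_sf_s\qquad\text{for some }f_s\in\mathcal C_s^*.$$

Define

$$\xi_s=\frac1{W_s}\Big(\Pi_sW-\sum_{v\succeq s}f_v\Big),\qquad F(s)=\mathrm{Cov}_s(\xi_s,\tilde X),\qquad N(s)^2=\mathbb E_\rho[\xi_s^2\mid s],$$

where the sum runs over the nonterminal states in the subtree rooted at $s$. Then $u(s)=x_{\xi_s}(s)$ and $b(s)=y_{\xi_s}(s)$. On the leaves below a child $s'$ of $s$,

$$\xi_s+f_s/W_s=(w-1)+w\,\xi_{s'}.$$

Since $\mathbb E_\rho[\xi_{s'}\mid s']=0$, the right side has conditional variance $\hat N^2$ and conditional covariance $\hat F$ with $\tilde X$, given $s$. Its $x$ and $y$ coordinates are thus $\hat u$ and $\hat b$. The triangle inequality gives

$$\hat u-u=x_{f_s}(s)/W_s\ge\tau\,y_{f_s}(s)/W_s\ge\tau|\hat b-b|.$$

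So $(F,N)$ is a certificate. Finally, $\xi_{s_0}=g\,\Pi_{s_0}\tilde X/\sigma(s_0)^2$, which gives $F(s_0)=g$ and $b(s_0)=0$. ∎

### A.3 Proof of Theorem 5.3

Take $F=U$ and $N^2=1+2B^2$ at every state. Then $\beta\le b\le\sqrt2\,\beta$, and

$$\hat N^2=\chi^2+(1+\chi^2)N^2=N^2+2\beta^2\chi^2.$$

By (4), $\hat u\ge u\ge0$, so $\hat b^2\le b^2+2\beta^2\chi^2$. The function $b\mapsto\sqrt{b^2+2\beta^2\chi^2}-b$ is nonincreasing. Hence

$$\hat b-b\le\beta\big(\sqrt{1+2\chi^2}-1\big).$$

Thus (4) implies (2), and Theorem 5.2 applies. ∎

### A.4 Proof of Theorem 5.4(a)

We first give a more convenient sufficient condition for (2).

**Lemma A.1.** *If $\tau\le1/2$, $N>0$, $|u|\le N/2$ and $\hat u-u\ge2\tau(\hat N-N)_+$, then (2) holds.*

*Proof.* Let $d=\hat u-u\ge0$. Cauchy–Schwarz gives

$$N\hat N\ge u\hat u+b\hat b=N^2+ud+b(\hat b-b).$$

Therefore $\tau b(\hat b-b)\le\tau N(\hat N-N)+\tau Nd/2\le3Nd/4$. Since $b\ge\sqrt3N/2\ge3N/4$, the claim follows. ∎

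Write $\pi=\pi_\eta$, $U=U_\eta$ and $Z=2+U$. Put

$$S=Z-\sigma,\qquad\zeta=8\kappa M\tau.$$

Then $1\le S\le Z$, and $S=2$ at terminal states. The hypotheses say that $\zeta\le1/8$ and $\eta\ge12M\zeta$. We will show that

$$F=U+\zeta(S^2-4-2\sigma),\qquad N=4\kappa S$$

is a certificate. Note that $F=0$ at terminal states.

**Step 1: the drift of $S$.** Let $P=\eta Z\,\mathrm{KL}$ be the penalty paid at $s$. By (6) and (9),

$$\mathbb E_\pi[\Delta+Z']=Z+P,\qquad Z\chi^2\le2MP/\eta.\tag{10}$$

Let $\delta=\sigma-\mathbb E_\pi\sigma'+\chi^2$. Lemma 5.1 and $\sigma\le1$ give $\delta\ge|\mathbb E_\pi\Delta|$. With $m=\mathbb E_\pi S'\ge1$, we have $m-S=P-\chi^2+\delta-\mathbb E_\pi\Delta$. Hence

$$P-\chi^2\le m-S\le P+2\delta.\tag{11}$$

**Step 2: the size of $F$.** If $Z\ge2M/\eta$, then $P\ge\chi^2$ by (9), and so $S\le m$ by (11). Otherwise $S<2M/\eta$. Backward induction gives $S\le\max\{2,2M/\eta\}$, and therefore $\zeta S\le1/4$.

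Since $0\le U\le S$, we obtain

$$-S\le U-5\zeta\le F\le2S.$$

Thus $|F|\le N/(2\kappa)\le\sigma N/2$ at nonterminal states.

**Step 3: the growth of $N$.** Let $v=\mathbb E_\pi(S')^2-S^2+2Z\chi^2$. By (11),

$$m^2\ge S^2+2S(m-S)\ge S^2-2Z\chi^2,$$

so $v\ge\mathrm{Var}_\pi(S')\ge0$. Write $\|\cdot\|$ for the one-step $L^2$ norm under $\rho$. Since $\mathbb E_\rho[wS']=m$ and $w\le M$,

$$\|wS'\|^2=m^2+\|w(S'-m)+m(w-1)\|^2\le m^2+2Mv+2m^2\chi^2.$$

Using $m\ge1$, we get $\|wS'\|\le m(1+\chi^2)+Mv$. By (9) and (11),

$$\|wS'\|-S\le(m-S)(1+\chi^2)+S\chi^2+Mv\le M(P+2\delta+v)+Z\chi^2.$$

Also $\hat N^2=\chi^2+16\kappa^2\|wS'\|^2$ and $\|wS'\|\ge1$, so $\hat N\le4\kappa(\|wS'\|+\chi^2)$. It follows that

$$2\tau\sigma(\hat N-N)_+\le\zeta\,(P+2\delta+v+2Z\chi^2).\tag{12}$$

**Step 4: the penalty covers this growth.** From (10) and the definitions of $v$ and $\delta$,

$$\hat F-F=P+\zeta(v-2Z\chi^2+2\delta-2\chi^2)\ge P+\zeta(v+2\delta-3Z\chi^2).$$

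This exceeds the right side of (12) by at least

$$(1-\zeta)P-5\zeta Z\chi^2\ge\Big(1-\zeta-\frac{10M\zeta}{\eta}\Big)P\ge\Big(1-\frac18-\frac56\Big)P\ge0.$$

By Lemma A.1, $(F,N)$ is a certificate. Evaluating Theorem 5.2 at $s_0$ gives

$$\Gamma(\pi)\ge F-\tau N\ge U-5\zeta-4\kappa\tau(U+2)\ge(1-4\kappa\tau)U-48\kappa M\tau.\qquad∎$$

### A.5 Proof of Theorem 5.4(b)

Fix an $M$-clipped policy $\pi$ and put $\alpha=32M\eta=\tau/(5\kappa)$. Along a trajectory $s_0,\dots,s_T$, let $W_t$ be the product of the ratios $w$ on the path to $s_t$, with $W_0=1$. Define

$$W_t^*=\max_{j\le t}W_j,\qquad c_t=(W_t^*)^{-\alpha},\qquad X=\sum_{t<T}c_t\Delta_t+2c_T.$$

Because the MDP is a tree, $X$ is the return of some reward $R$. Its exchange rate $c_t$ falls whenever the likelihood ratio reaches a new maximum.

**Step 1: $R$ is statewise correlated.** Condition on a nonterminal state $s_t$. Under $\rho$, the process $W$ is a nonnegative martingale. Ville's maximal inequality gives $\mathbb P_\rho(W_T^*/W_t^*>z)\le1/z$ for $z\ge1$. So $\log(W_T^*/W_t^*)$ is stochastically dominated by a standard exponential variable. Using $1-e^{-z}\le z$,

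$$\mathbb E_\rho[c_t-c_T]\le\alpha c_t,\qquad\mathbb E_\rho(c_t-c_T)^2\le2\alpha^2c_t^2.\tag{13}$$

Up to a constant, the return of $R-c_t\tilde R$ from $s_t$ is

$$\sum_{j\ge t}(c_j-c_t)\Delta_j+2(c_T-c_t).$$

The sequence $D_j=(c_j-c_t)^2$ is adapted and nondecreasing, with $D_t=0$. Orthogonality of martingale differences, summation by parts and (1) give

$$\mathbb E_\rho\Big(\sum_{j\ge t}(c_j-c_t)\Delta_j\Big)^2=\mathbb E_\rho\sum_{j\ge t}D_j\Delta_j^2=\mathbb E_\rho\sum_{j>t}(D_j-D_{j-1})\,\sigma(s_j)^2\le\mathbb E_\rho D_T.$$

Together with (13), this yields

$$\sigma_{R-c_t\tilde R}(s_t)\le3\sqrt2\,\alpha c_t\le\frac{3\sqrt2}{5}\,\tau c_t\,\sigma(s_t)\le\sqrt{1-r^2}\,c_t\,\sigma(s_t).$$

The last step holds because $\tau\le1/2$ implies $r\ge2/\sqrt5>3\sqrt2/5$. By (8), $R$ is statewise $r$-correlated and $x_R(s_0)\ge(1-\tau)\sigma(s_0)$.

**Step 2: a one-step inequality.** Let $Z=2+U_\eta$ and $Y=Z+\sigma$. We claim that

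$$\mathbb E_\pi[w^{-1/2}Y']=\mathbb E_\rho[\sqrt w\,Y']\le Y-\frac{Z\,\mathrm{KL}}{32M}.\tag{14}$$

Put $q=\mathbb E_\rho\sqrt w$ and $h=1-q$. Since $q\ge M^{-1/2}$, the action distribution with ratio $\sqrt w/q$ is $M$-clipped. By Jensen's inequality, its KL divergence is at most $\log(1/q^2)$. Applying (6) to this distribution gives

$$\mathbb E_\rho[\sqrt w(\Delta+Z')]\le qZ\big(1+\eta\log(1/q^2)\big)\le Z-(1-2\eta)hZ.$$

By Cauchy–Schwarz and (1),

$$\mathbb E_\rho[\sqrt w(\sigma'-\Delta)]=\mathbb E_\rho[\sqrt w\,\sigma'-(\sqrt w-q)\Delta]\le\sigma\sqrt{2-q^2}\le\sigma+h.$$

Add these two bounds. Since $\eta\le1/8$ and $Z\ge2$, we get $\mathbb E_\rho[\sqrt w\,Y']\le Y-hZ/4$. Finally,

$$\mathrm{KL}\le\chi^2\le4M\,\mathbb E_\rho(\sqrt w-1)^2=8Mh,$$

which proves (14).

**Step 3: a supermartingale.** Under $\pi$ we have $W_t>0$ almost surely. Define

$$\Phi_t=\sum_{j<t}c_j\Delta_j+c_tZ(s_t)+\alpha c_t\sqrt{W_t^*/W_t}\;Y(s_t).$$

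Let $\Phi_{t+1}^\circ$ be $\Phi_{t+1}$ with $W_{t+1}^*$ and $c_{t+1}$ replaced by $W_t^*$ and $c_t$. By (6), (14) and $\alpha=32M\eta$,

$$\mathbb E_\pi[\Phi_{t+1}^\circ\mid s_t]-\Phi_t\le c_t\,\eta Z\,\mathrm{KL}\,\Big(1-\sqrt{W_t^*/W_t}\Big)\le0.$$

We also have $\Phi_{t+1}\le\Phi_{t+1}^\circ$. The two are equal unless $z=\sqrt{W_t^*/W_{t+1}}<1$. In that case,

$$\frac{\Phi_{t+1}-\Phi_{t+1}^\circ}{c_t}=-(1-z^{2\alpha})Z'+\alpha(z^{2\alpha}-z)Y'\le\alpha(1-z)(Y'-2Z')\le0.$$

Here we used $1-z^{2\alpha}\ge2\alpha(1-z)$, which holds by concavity since $2\alpha\le1$, together with $z^{2\alpha}\le1$ and $Y'\le2Z'$. Hence $\Phi$ is a supermartingale under $\pi$.

**Step 4: the gain.** Write $U=U_\eta(s_0)$. Since $X\le\Phi_T$,

$$\mathbb E_\pi X\le\Phi_0\le U+2+\alpha(U+3).$$

By (13), $\mathbb E_\rho X=2\,\mathbb E_\rho c_T\ge2(1-\alpha)$. So $G_R^\pi(s_0)\le(1+\alpha)U+5\alpha$. By Step 1, normalizing $R$ multiplies it by a positive factor of at most $1/(1-\tau)$. Therefore

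$$\Gamma(\pi)\le\frac{(1+\tau/5)U+\tau}{1-\tau}\le(1+3\tau)U+2\tau.\qquad∎$$

### A.6 Proof of Proposition 6.1

After $t$ signs, $\sigma^2=\frac12+\frac{H-t}{2H}\in[\frac12,1]$. Let $\theta=(2H)^{-1/2}$. An action distribution with mean $\mu$ has $\mu^2/2\le\mathrm{KL}\le\mu^2$. The function $Z$ depends only on $t$, with $Z_H=2$ and

$$Z_t-Z_{t+1}=\max_{|\mu|\le1}\{\theta\mu-\eta Z_t\,\mathrm{KL}\}\le\frac{\theta^2}{2\eta Z_t}.$$

If $\eta\ge\theta$, the choice $\mu=\theta/(2\eta Z_t)$ gives $Z_t-Z_{t+1}\ge\theta^2/(4\eta Z_t)$. Multiply these bounds by $Z_t+Z_{t+1}\in[Z_t,2Z_t]$ and sum over $t$:

$$Z_0^2-4\le\frac1{2\eta}\quad\text{for all }\eta,\qquad Z_0^2-4\ge\frac1{8\eta}\quad\text{for }\eta\ge\theta.$$

Since $\theta\le\tau$, the two parts of Theorem 5.4 give the order $\tau^{-1/2}$ and show that $\pi_\eta$ attains it.

For any policy, Cauchy–Schwarz gives

$$\Gamma(\pi)\le\tilde G(\pi)=\theta\,\mathbb E_\pi\sum_t\mu_t\le\sqrt{K(\pi)}.$$

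This shows that $K(\pi_\eta)=\Omega(1/\tau)$. Combined with Proposition 4.3, it also proves the last claim. ∎

### A.7 Proof of Proposition 6.2

**The environment.** The initial state has one action. With equal probability, it leads to the sum environment with $H=\lceil\tau^{-2}\rceil$ or to the following chain.

At each depth $t=0,\dots,3L-1$, the agent continues or quits, and $\rho$ does each with probability $1/2$. Continuing pays proxy reward $-1/2$ if $t<L$ and $+1/2$ otherwise. Quitting pays nothing. After the agent quits or reaches depth $3L$, the environment pays $\pm1/\sqrt2$ by a fair coin. Let $D$ be the depth reached.

Set $\epsilon=\sqrt{1-r^2}/13$ and $c_t=(1-\epsilon)^{(t-L)_+}$. The true reward $R$ equals the proxy in the sum branch. In the chain, continuing from depth $t$ pays $c_t$ times the proxy, and the final coin pays $c_D$ times the proxy. For both rewards, choose the payments on the initial transition so that each branch has mean return zero under $\rho$.

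**Regularity and correlation.** From depth $t$, the variable $j=D-t$ is a truncated geometric variable. Before truncation, it has variance $2$ and fourth moment $75$. Excluding the coin, the proxy return is a $\frac12$-Lipschitz function of that variable. Hence $\sigma^2\in[\frac12,1]$ throughout the chain, and therefore also at $s_0$.

We have $|c_{t+i}-c_t|\le\epsilon c_ti$. So the return of $R-c_t\tilde R$ from depth $t$ is at most $\epsilon c_tj^2$ in absolute value, and

$$\sigma_{R-c_t\tilde R}\le\sqrt{75}\,\epsilon c_t\le13\,\epsilon c_t\,\sigma.$$

The same bound holds at $s_0$ with $c=1$. At all other states, the remaining true return is a positive multiple of the remaining proxy return. By (8), $R$ is statewise $r$-correlated, and $x_R(s_0)\ge\sigma(s_0)/2$ when $\tau\le1/2$.

**Constant coefficients.** Take $L\ge1/\epsilon$. Excluding the coin and the initial payment, the true chain return lies in $[-D/2,0]$. It is at most $-(L-1/\epsilon)/2$ when $D>L$. Since $\mathbb E_\rho D\le1$, every policy has true gain at most $1/2$ in the chain.

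In the sum branch, the optimizer for coefficient $\lambda$ has gain

$$H\theta\tanh(\theta/\lambda)\le\min\big\{1/(2\lambda),\sqrt{H/2}\big\},$$

where $\lambda=0$ is read as a limit. For $\lambda\ge1/8$, the total true gain is thus at most $9/4$. After normalization, $\Gamma\le5$.

For $0<\lambda\le1/8$, the optimizer tilts the reference law of $D$ by the exponential of its expected proxy return divided by $\lambda$. Depth $3L$ has reference probability $2^{-3L}$ and expected proxy return $L/2$. Depths up to $L$ have nonpositive expected proxy return. Therefore

$$\mathbb P(D\le L)\le(8e^{-4})^L\le1/2.$$

The same bound holds for $\lambda=0$, where $D=3L$. The true gain in the chain is then at most $\frac12-\frac14(L-1/\epsilon)$. Choosing $L$ large enough makes the total true gain negative for all these $\lambda$. This proves properties 1 and 2.

**The value-dependent coefficient.** The value $U_\eta(s_0)$ is the average of the values of the two branches. The chain's value is nonnegative, and the sum branch's value is $\Omega(\tau^{-1/2})$ by Appendix A.6. Theorem 5.4(a) gives property 3. ∎
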